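# Doubly Robust Off-Policy Learning with Many Actions Saturates at Two Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy learning seeks a good decision rule from logged data. A standard method maximizes a doubly robust estimate of the reward over a policy class. Its known regret bounds deteriorate quickly with the number of actions, and this paper shows that part of the loss is intrinsic. We consider $\alpha$-Hölder rewards, an arbitrary covariate distribution on a $d$-dimensional manifold, and $N$ observations per action. We prove a lower bound for every policy class and every outcome-independent penalty, which holds even with the true nuisance functions. With at least $N^{d/(4+d)}$ actions, the best worst-case regret of the method is $N^{-2/(4+d)}$, up to logarithms, for every $\alpha\ge2$. Regression attains $N^{-\alpha/(2\alpha+d)}$ in the same model. Our results also cover a noise condition, fewer actions, and continuous actions.

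## 1 Introduction

In off-policy learning, one observes covariates, the actions taken and the resulting rewards, and must choose an action for each future covariate. The doubly robust method does this in two stages. It first turns each observation into a score for every action, and then selects the policy with the largest total score from a prescribed class. In recommendation and dosing problems, the number $K$ of actions is large.

Chen, Liu, Liao and Zhao (2020) analyzed this method with neural network policies and covariates on a $d$-dimensional manifold. Up to logarithms, their regret bound against the unconstrained optimal policy is $K^{\frac{8\alpha+2d}{2\alpha+d}}n^{-\frac{\alpha}{2\alpha+d}}$ for $n$ observations. For continuous actions it is $n^{-\frac{2\alpha}{7(2\alpha+d)}}$. One may hope that a better architecture, temperature or regularizer would make the method minimax optimal.

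We show that no such choice exists when $\alpha>2$ and $K$ grows polynomially. A smooth reward can be estimated at a point from nearby observations, including those at which the action is far from optimal. A good policy gives little weight to the scores of these observations, so score maximization cannot exploit them. With many actions, each action can be competitive on a very small set, and most of the information is lost.

Our contributions are as follows.

**1)** We prove a regret lower bound for all *monotone* rules, which include all penalized score maximizers. With enough actions, they gain nothing from smoothness beyond $\alpha=2$.

**2)** We construct policy classes that match the bound, up to logarithms, with many actions in every dimension. For $d=1$ they match its exponent for every number of actions.

**3)** We prove a similar separation for continuous actions. For $d=1$ and $\alpha\ge2$, the best rate of the discretized method with at most $n^{6/7}$ bins is $n^{-2/7}$, while regression attains $n^{-\alpha/(3\alpha+1)}$.

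**Related work.** Score maximization was studied by Dudík et al. (2011), Kitagawa and Tetenov (2018), Athey and Wager (2021) and Zhou et al. (2023). Their regret theory concerns the best policy in a given class. Here the comparator is unconstrained, and the class is a tuning parameter. Our benchmark rate is that of Audibert and Tsybakov (2007) for binary classification, and we claim no novelty for its exponent. Koch et al. (2026) recently proved minimax optimality of linear smoothers in a related policy problem.

The closest work compares policy-based and regression-based methods. Brandfonbrener et al. (2021) proved lower bounds for interpolating policy classes. Hu et al. (2022) showed that regression can be faster than risk minimization over the induced policy class. Aouali and Sakhi (2025) examined optimization difficulties with many actions. These results leave open whether a different, well-tuned class is statistically optimal. Alon et al. (2021) did rule out risk minimization over every class, for a specially constructed partial concept class. We obtain rates in the ordinary Hölder model, and we allow penalties and design-dependent classes.

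Monotonicity of maximizers is classical in mechanism design (Rochet, 1987), where shattering arguments also appear (Papadimitriou et al., 2008). Our geometric lemmas borrow ideas from Behrend (1946), Dudley (1974) and Yomdin (1984).

Section 2 gives preliminaries, and Section 3 describes the learning rules. Section 4 states the results, Section 5 proves them, and Section 6 discusses their limits.

**Notations**: We write $\bar\alpha=\min\{\alpha,2\}$ and $u_+=\max\{u,0\}$. Positive constants $c,C$ may change between lines. They may depend on the manifold and on fixed parameters, but not on $n$, $K$ or the finite-action overlap level $\eta$. The theorems hold for $n\ge C$.

## 2 Preliminaries on Manifolds and Polynomials

### 2.1 Hölder Functions on a Manifold

Let $\mathcal M\subset\mathbb R^D$ be a compact smooth $d$-dimensional manifold. Fix finitely many smooth charts $\phi_i$ whose images contain $[0,1]^d$, such that the patches $\phi_i^{-1}([0,1]^d)$ cover $\mathcal M$.

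Let $\alpha\ge1$ and $\ell=\lceil\alpha\rceil-1$. For $f$ on $[0,1]^d$, let $[f]_\alpha$ be the largest $(\alpha-\ell)$-Hölder seminorm of its derivatives of order $\ell$. Put
$$\|f\|_{\mathcal H^\alpha}=\max_{|s|\le \ell}\|\partial^sf\|_\infty+[f]_\alpha .$$
For $f$ on $\mathcal M$, take the largest such norm over the patches. Other atlases of this kind give equivalent norms.

### 2.2 Zero Sets of Polynomials

Wongkew (1993) proved that, for $\delta\le\sqrt d$, the $\delta$-neighborhood of the zeros in $[0,1]^d$ of a nonzero polynomial of degree at most $\ell$ has volume at most $C(d,\ell)\delta$. We use the following consequence.

**Fact 1.** There is $C_*=C_*(d,\ell)$ such that, for every integer $b\ge1$, such a zero set meets at most $C_*b^{d-1}$ of the $b^d$ closed subcubes of side $1/b$.

## 3 Off-Policy Learning by Monotone Rules

We observe i.i.d. triples $(x_i,a_i,y_i)$, $i\le n$, with $|y_i|\le1$. The covariate law $P$ on $\mathcal M$ is arbitrary. We assume unconfoundedness, so expected rewards equal conditional means of $y$.

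### 3.1 Policy Learning with Finite Actions

The actions are $1,\dots,K$, with $K\ge2$. Write $\mu_a(x)=\mathbb E[y\mid x,a]$ and $e_a(x)=\mathbb P(a\mid x)$. A policy $\pi$ maps $\mathcal M$ to the probability simplex. Its regret is
$$R(\pi)=\int\Big(\max_a\mu_a(x)-\langle\mu(x),\pi(x)\rangle\Big)\,dP(x).$$

**• Stage 1: Scores.** We receive functions $\hat\mu_a,\hat e_a$, independent of the $n$ observations, with $|\hat\mu_a|\le1$ and $e_a/2\le\hat e_a\le2e_a$. They may come from a separate sample of any size, or from an oracle. The scores are
$$\hat\Gamma_{ia}=\hat\mu_a(x_i)+\mathbf 1\{a_i=a\}\frac{y_i-\hat\mu_a(x_i)}{\hat e_a(x_i)}.\tag{3.1}$$
Their conditional mean is $\mu_a(x_i)+b_a(x_i)$, where $b_a=(\mu_a-\hat\mu_a)(e_a/\hat e_a-1)$. The usual product of errors is
$$\mathcal B=\int\max_a|b_a|\,dP.$$
It vanishes when the propensities are known.

**• Stage 2: Policy Learning.** A rule maps a score array $\Gamma\in\mathbb R^{n\times K}$ to a policy $\pi_\Gamma$. It may also depend on $P$, on $e$, on the design $(x_i,a_i)_{i\le n}$, and on an independent random seed.

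**Definition 1.** A rule is *$\rho$-monotone* if, with these other inputs fixed,
$$\frac1n\sum_{i=1}^n\big\langle\Gamma_i'-\Gamma_i,\ \pi_{\Gamma'}(x_i)-\pi_\Gamma(x_i)\big\rangle\ge-\rho\quad\text{for all }\Gamma,\Gamma'.\tag{3.2}$$
It is *monotone* if $\rho=0$.

Suppose $\pi_\Gamma$ solves
$$\max_{\pi\in\Pi}\ \frac1n\sum_{i=1}^n\langle\Gamma_i,\pi(x_i)\rangle-\operatorname{pen}(\pi)\tag{3.3}$$
to within $\rho/2$. Adding the two optimality inequalities gives (3.2). Both $\Pi$ and the penalty are arbitrary, provided they depend only on the other inputs listed above. This covers the second stage of Chen et al. for every architecture and temperature. It also covers weight decay, entropy regularization, and selection among classes by complexity penalties.

**• Benchmark: Regression.** For weights $w$ indexed by $\{i:a_i=a\}$, define
$$J_a(x,w)=\sup_{\|f\|_{\mathcal H^\alpha}\le1}\Big|f(x)-\sum_iw_if(x_i)\Big|+4\sqrt{\log n}\,\|w\|_2+\zeta\|w\|_1,\tag{3.4}$$
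where $\zeta=0$ for finite actions. Estimate $\mu_a(x)$ by $\sum_iw_iy_i$, using the minimizer of least Euclidean norm. This is a bias-aware linear estimator in the spirit of Donoho (1994). The policy $\hat\pi_{\rm reg}$ chooses the largest estimate. It requires neither $P$ nor $e$.

### 3.2 Policy Learning with Continuous Actions

For actions in $[0,1]$, we follow Chen et al. and form $V$ equal bins $I_j$ with midpoints $A_j$. Policies are supported on the midpoints, and (3.1) treats the bins as actions. We use the true bin propensities. The function $\hat\mu_j$ is either the true conditional mean in bin $j$, or a fixed function bounded by one. Regret is measured against $\max_{a\in[0,1]}\mu(x,a)$. The regression policy uses $\zeta=1/V$.

## 4 Main Results

### 4.1 Policy Learning with Finite Actions

The model $\mathcal P$ consists of the laws satisfying two assumptions.

**Assumption A.1.** For all $a$, we have $e_a\ge\eta$ and $\|\mu_a\|_{\mathcal H^\alpha}\le1$.

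**Assumption A.2 (Noise Condition).** The gap $\Delta(x)$ between the two largest expected rewards satisfies $P(\Delta\le u)\le c_0u^q$ for all $u>0$.

Here $q\ge0$, and $c_0$ is fixed and sufficiently large in terms of $\mathcal M,\alpha,q$. The case $q=0$ imposes no condition. Since $\eta\le1/K$, we must track the dependence on $\eta$. Put $N=\eta n$, and assume $N\ge n^\gamma$ for a fixed $\gamma>0$.

For $\theta\ge0$, define
$$\mathcal D_\theta(t)=\min\{K^\theta t^{-d/\alpha},\,t^{-d/\bar\alpha}\},\qquad r(\theta)=\min\left\{\Big(\frac{K^\theta}{N}\Big)^{\frac{1+q}{2+q+d/\alpha}},\ N^{-\frac{1+q}{2+q+d/\bar\alpha}}\right\}.$$
Then $r(\theta)=t_\theta^{1+q}$, where $t_\theta$ solves $\mathcal D_\theta(t)=Nt^{2+q}$. The relevant exponents are
$$\theta_-=\Big(1-\frac2\alpha\Big)_+,\qquad \theta_+=1-\frac{2}{d(\alpha-2)_++2}.$$
They coincide if $d=1$ or $\alpha\le2$. When $\alpha>2$ and $(d-2)(\alpha-2)>\alpha+4$, we also define
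$$\theta_\star=1-\frac{\alpha+4}{(d-2)(\alpha-2)}.$$

#### 4.1.1 Complexity of Nearly Optimal Policies

**Definition 2.** A *$t$-configuration of size $m$* consists of distinct points $z_1,\dots,z_m\in[1/4,3/4]^d$, labels $j_1,\dots,j_m\in\{2,\dots,K\}$, and functions $g_2,\dots,g_K\le0$ on $[0,1]^d$, such that:

- (i) $\|g_a\|_{\mathcal H^\alpha}\le C(d,\alpha)$ for all $a$;
- (ii) $g_{j_k}(z_k)=0$, and $g_a(z_k)\le-2t$ for $a\ne j_k$;
- (iii) points with the same label are at least $t^{1/\alpha}$ apart.

**Lemma 1.** For $t\le c$, there is a $t$-configuration of size at least $c\mathcal D_{\theta_-}(t)$. If $\theta_\star$ is defined and $K^{1-\theta_\star}t^{1/\alpha}\le1/16$, there is one of size at least $c\mathcal D_{\theta_\star}(t)$.

**Lemma 2.** Fix $\theta>\theta_+$ and let $t\le1/2$. There is a finite class $\Pi_t$ of deterministic policies, with
$$\log|\Pi_t|\le C\mathcal D_\theta(t)\log(K/t),$$
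that has the following property. Whenever all $\|\mu_a\|_{\mathcal H^\alpha}\le1$, some $\pi\in\Pi_t$ satisfies $\mu_{\pi(x)}(x)\ge\max_a\mu_a(x)-Ct$ for every $x$.

The proofs are in Appendices A and B. Approximating each reward separately, as Chen et al. do, takes about $Kt^{-d/\alpha}$ parameters. Lemma 2 needs a number that is sublinear in $K$ and never exceeds the order $t^{-d/\bar\alpha}$.

#### 4.1.2 Regret Lower Bound for Monotone Rules

**Theorem 1.** For every Stage 1 and every $\rho$-monotone rule, the learned policy satisfies
$$(\log K)\,\sup_{\mathcal P}\mathbb E R(\hat\pi)+\sup_{\mathcal P}\mathbb E\mathcal B+\rho\ \ge\ c\,r(\theta_-).$$
If $\theta_\star$ is defined and $K\le N^\delta$ for a sufficiently small $\delta=\delta(d,\alpha,q)>0$, the bound also holds with $r(\theta_\star)$.

Theorem 1 is proved in Section 5.1. Its hard instances share one covariate law and constant propensities, so knowing these does not help.

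#### 4.1.3 Matching Upper Bounds

**Theorem 2.** (i) Fix $\theta>\theta_+$. The unpenalized maximizer $\hat\pi_{\rm DR}$ of (3.3) over $\Pi_{t_\theta}$ satisfies, for every law in $\mathcal P$,
$$\mathbb ER(\hat\pi_{\rm DR})\le C\big(r(\theta)\log n+\mathbb E\mathcal B\big).$$

(ii) The regression policy satisfies $\sup_{\mathcal P}\mathbb ER(\hat\pi_{\rm reg})\le Cr(0)\log n$. Every policy learned from the $n$ observations has worst-case expected regret at least $c\,r(0)$.

Theorem 2 is proved in Section 5.2. Substituting the exponents in the two theorems gives the following.

**Corollary 1.** Suppose $\hat e=e$. Let $\mathcal R_{\rm DR}$ be the infimum, over monotone rules, of the worst-case expected regret.

- (i) If $\alpha\le2$, then $\mathcal R_{\rm DR}$ equals the minimax rate $r(0)$ up to logarithms.
- (ii) If $\alpha\ge2$ and $K\ge N^{d/(4+2q+d)}$, then $\mathcal R_{\rm DR}=N^{-\frac{2(1+q)}{4+2q+d}}$ up to logarithms. This rate does not depend on $\alpha$.
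- (iii) If $\alpha>2$ and $d=1$, then $\mathcal R_{\rm DR}=r(1-2/\alpha)\,n^{o(1)}$ for all $K$.
- (iv) If $\alpha>2$ and $K\ge n^\delta$ for some $\delta>0$, then $\mathcal R_{\rm DR}\ge n^{\delta'}r(0)$ for some $\delta'>0$.

For example, take $d=\alpha=12$, $q=1$ and $K\ge N^{2/3}$. Regression attains $N^{-1/2}$, while the best monotone rule attains $N^{-2/9}$.

For uniform logging and $q=0$, Theorem 2 reduces the prefactor $K^{\frac{8\alpha+2d}{2\alpha+d}}$ to $K^{\frac{\alpha(1+\theta)}{2\alpha+d}}$ when propensities are known. The factor $K^\theta$ measures the extra sample size needed relative to regression. For fixed $\alpha>2$, both $1-\theta_\star$ and $1-\theta_+$ have order $1/d$. For large $d$ and $K\le N^\delta$, score maximization therefore needs almost $K$ times as much data.

### 4.2 Policy Learning with Continuous Actions

**Assumption B.1.** The logging density is bounded below by a positive constant. Moreover, $\|\mu(\cdot,a)\|_{\mathcal H^\alpha}\le1$ for all $a$, and $\mu(x,\cdot)$ is $1$-Lipschitz for all $x$.

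We do not impose the continuous noise condition of Chen et al., their Assumption B.5(ii). As used in their proof, it conflicts with Lipschitz continuity. If its parameters $\gamma$ and $t$ are equal and small, the event it bounds has probability one.

Define
$$\epsilon_n(\vartheta)=n^{-\frac1{3+d/\alpha+\vartheta}},\qquad\vartheta_-=\Big(1-\frac2\alpha\Big)(1-2^{-d}).$$

**Theorem 3.** Let $\alpha\ge2$, and consider the worst-case expected regret under Assumption B.1.

- (i) For every $V\le\epsilon_n(\vartheta_-)^{-3}$, every monotone rule has regret at least $c\,\epsilon_n(\vartheta_-)/\log n$.
- (ii) Let $\vartheta>\theta_+$ or $\vartheta=d/2-d/\alpha$. With $V=\lceil1/\epsilon_n(\vartheta)\rceil$, score maximization over a suitable finite class has regret at most $C\epsilon_n(\vartheta)\log n$.
- (iii) With $V=\lceil1/\epsilon_n(0)\rceil$, regression has regret at most $C\epsilon_n(0)\log n$.

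Theorem 3 is proved in Section 5.3. The range in (i) includes the discretization of Chen et al. Parts (i) and (iii) differ polynomially for all $\alpha>2$ and all $d$.

**Corollary 2.** Let $d=1$ and $\alpha\ge2$. The best regret over monotone rules and $V\le n^{6/7}$ is $n^{-2/7}$, up to logarithms.

## 5 Proof of Main Results

### 5.1 Proof of Theorem 1

We couple two data sets so that the optimal policy for the second fits the noise in the first. A rule that succeeds on both must then violate (3.2).

**• The hard instances.** Let $\theta$ be $\theta_-$ or $\theta_\star$, and put $t=t_\theta$. Since $t\le N^{-1/(2+q+d/\bar\alpha)}$, Lemma 1 applies in both cases. After discarding points, we have a configuration with
$$cNt^{2+q}\le m\le2Nt^{2+q}.$$

Identify $[0,1]^d$ with a patch of $\mathcal M$, and let $z_0$ be its origin. Fix a smooth cutoff $\chi$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Fix a smooth $\psi$ supported in the ball of radius $1/4$, with $0\le\psi\le\psi(0)=1$. Put $\psi_k(z)=\psi((z-z_k)/t^{1/\alpha})$. For $s\in\{0,1\}^m$, define $\mu_1^s=0$ and
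$$\mu_a^s=\kappa\chi\Big(g_a-t+2t\sum_{k:j_k=a}s_k\psi_k\Big)-\kappa(1-\chi),\qquad a\ge2.$$
Bumps with the same label have separated supports. Hence a small constant $\kappa\le1$ ensures $\|\mu_a^s\|_{\mathcal H^\alpha}\le1/2$.

At $z_k$, action $j_k$ has reward $\kappa t(2s_k-1)$, action $1$ has reward zero, and the others have reward at most $-\kappa t$. The optimal policy $\pi^s$ thus chooses $j_k$ if $s_k=1$ and action $1$ otherwise, with gap $\kappa t$. At $z_0$ it chooses action $1$, with gap $\kappa$.

Put
$$p=\frac{2^{-14}}{Nt^2},\qquad w=mp,\qquad\text{so that}\quad ct^q\le w\le t^q/2.\tag{5.1}$$
Let $P$ give mass $p$ to each $z_k$ with $k\ge1$, and mass $1-w$ to $z_0$. Assumption A.2 holds if $c_0\ge\kappa^{-q}$. Set $e_a=\eta$ for $a\ge2$, and give the remaining probability to action $1$. Under instance $s$, let $y=\mu_a^s(x)+\varepsilon$, with $\varepsilon$ uniform on $\{\pm1/2\}$. Since $K\le n$, we have $Np\ge\max\{1,\log K\}$ for large $n$.

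**• The coupling.** Run both stages under instance $s=0$, obtaining $\hat\pi$. Let
$$Z_k=\sum_i\varepsilon_i\mathbf 1\{x_i=z_k,\ a_i=j_k\}.$$
Set $s_k=\mathbf 1\{Z_k>0\}$, using an independent fair coin when $Z_k=0$. Given the design, the seed and Stage 1, the vector $s$ is uniform. It is therefore independent of them.

Now run both stages under instance $s$, with the same design and seed, fresh noise and a fresh Stage 1. Mark this run by primes. Conditionally on $s$, it has the correct law for instance $s$.

For $z\in\{z_0,\dots,z_m\}$, write
$$\frac1n\sum_{i:x_i=z}\hat\Gamma_i=P(z)\big(\mu^0(z)+b(z)\big)+\xi(z),$$
and define $\xi'$ in the same way. Then $\xi$ is centered given Stage 1, and $\xi'$ is centered given $s$. Taking expectations in (3.2) gives $-\rho\le{\rm(I)}+{\rm(II)}+{\rm(III)}$, where
$$\begin{aligned}
{\rm(I)}&=\mathbb E\sum_zP(z)\langle\mu^s-\mu^0+b'-b,\ \hat\pi'-\hat\pi\rangle(z),\\
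{\rm(II)}&=\mathbb E\sum_z\langle\xi'-\xi,\ \pi^s-\pi^0\rangle(z),\\
{\rm(III)}&=\mathbb E\sum_z\langle\xi'-\xi,\ (\hat\pi'-\pi^s)-(\hat\pi-\pi^0)\rangle(z).
\end{aligned}$$
Let $\bar R$ and $\bar{\mathcal B}$ denote the two suprema in the theorem.

**• Bounding (I).** The rewards agree at $z_0$ and differ by at most $2t$ elsewhere. Since $\|\hat\pi'-\hat\pi\|_1\le2$, we get ${\rm(I)}\le4wt+4\bar{\mathcal B}$.

**• Bounding (II).** The contribution of $\xi'$ is zero. Moreover,
$$\xi_a(z)=\xi_a^\circ(z)+\frac1{n\hat e_a(z)}\sum_i\varepsilon_i\mathbf 1\{x_i=z,a_i=a\},$$
where $\xi^\circ$ is a centered function of the design and Stage 1. Thus $\xi^\circ$ is independent of $s$. The noise sum for action $1$ is conditionally centered and independent of $s$. Hence
$$-{\rm(II)}=\sum_{k=1}^m\mathbb E\frac{(Z_k)_+}{n\hat e_{j_k}(z_k)}\ge\frac1{4N}\sum_{k=1}^m\mathbb E|Z_k|.$$
We have $\mathbb EZ_k^2=Np/4$ and $\mathbb EZ_k^4\le(Np+3(Np)^2)/16\le(Np)^2/4$. Hölder's inequality gives
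$$\mathbb E|Z_k|\ge\frac{(\mathbb EZ_k^2)^{3/2}}{(\mathbb EZ_k^4)^{1/2}}\ge\frac{\sqrt{Np}}4.$$
By (5.1), ${\rm(II)}\le-w/(16\sqrt{Np})=-8wt$.

**• Bounding (III).** From (3.1), conditionally on Stage 1,
$$|\hat\Gamma_{ia}|\le5/\eta,\qquad\mathbb E[\hat\Gamma_{ia}^2\mid x_i]\le34/\eta.\tag{5.2}$$
Bernstein's inequality and a union bound over actions give
$$\mathbb E\|\xi(z)\|_\infty^2\le C\Big(\frac{P(z)\log K}N+\frac{\log^2K}{N^2}\Big)\le\frac{CP(z)\log K}N.$$
All gaps are at least $\kappa t$, so
$$\mathbb E\sum_zP(z)\|\hat\pi(z)-\pi^0(z)\|_1^2\le4\bar R/(\kappa t).$$
Both bounds also hold for the primed run, with $\pi^s$ in place of $\pi^0$. By the Cauchy–Schwarz inequality and $m/N=2^{14}wt^2$,
$${\rm(III)}\le C\sqrt{\frac{(m+1)\log K}N}\sqrt{\frac{\bar R}t}\le C\sqrt{wt\,\bar R\log K}.$$

**• Putting the terms together.** We obtain
$$4wt\le\rho+4\bar{\mathcal B}+C\sqrt{wt\,\bar R\log K}.$$
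Therefore $\rho+\bar{\mathcal B}+\bar R\log K\ge cwt\ge ct^{1+q}$. ∎

### 5.2 Proof of Theorem 2

**• Score maximization.** Put $t=t_\theta$ and condition on Stage 1. Let $\pi^*$ be a deterministic optimal policy. For $\pi\in\Pi_t$, let $\bar W^\pi$ be the sample mean of
$$W_i^\pi=\hat\Gamma_{i,\pi^*(x_i)}-\hat\Gamma_{i,\pi(x_i)}.$$
Then $|\mathbb EW_i^\pi-R(\pi)|\le2\mathcal B$. Assumption A.2 gives $P(\pi\ne\pi^*)\le c_0u^q+R(\pi)/u$ for every $u>0$. Optimizing $u$ and using (5.2), we get
$$\mathbb E(W_i^\pi)^2\le C\eta^{-1}R(\pi)^{q/(1+q)}.$$

Let $v=\log(2n|\Pi_t|)/N$. Lemma 2 gives $v\le Ct^{2+q}\log n$. By Bernstein's and Young's inequalities, with probability at least $1-1/n$, every $\pi\in\Pi_t$ satisfies
$$|\bar W^\pi-\mathbb EW_i^\pi|\le C\sqrt{vR(\pi)^{q/(1+q)}}+Cv\le\tfrac12R(\pi)+Ct^{1+q}\log n.$$
The policy $\pi_t$ supplied by Lemma 2 loses at most $Ct$, and only where $\Delta\le Ct$. Thus $R(\pi_t)\le Ct^{1+q}$. Since $\bar W^{\hat\pi_{\rm DR}}\le\bar W^{\pi_t}$,
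$$R(\hat\pi_{\rm DR})\le3R(\pi_t)+8\mathcal B+Ct^{1+q}\log n.$$
The exceptional event contributes at most $2/n\le2t^{1+q}$. This proves (i).

**• Regression.** Put $J(x)=\max_a\min_wJ_a(x,w)$. The next lemma is proved in Appendix C.

**Lemma 3.** For $u\in[n^{-1/2},1]$, there is a nonrandom set $E_u$ with $P(E_u)\le Cu^{-2-d/\alpha}(\log n)/N$ such that, with probability at least $1-n^{-2}$, we have $J\le C(u+\zeta)$ outside $E_u$.

Let $L\le2$ be the loss of $\hat\pi_{\rm reg}$ at an independent covariate $x$. Condition on $x$ and the design. By Hoeffding's inequality, all $K$ estimation errors are at most $J(x)$, except with probability $2n^{-7}$. Outside that event, $L\le2J(x)$.

Take $t=t_0$. Losses below $Ct$ contribute at most $Ct^{1+q}$ by Assumption A.2. Applying Lemma 3 at $u=t,2t,4t,\ldots\le1$ gives
$$\mathbb EL\le Ct^{1+q}+C\sum_uu\Big(\frac{u^{-2-d/\alpha}\log n}N+n^{-2}\Big)\le Ct^{1+q}\log n.$$

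**• The minimax lower bound.** Use the instances of Section 5.1 with $t=t_0$ and the single-label configuration $r_1=\dots=r_d=1$ of Appendix A. Let $y\in\{\pm1\}$ have the prescribed mean. Changing $s_k$ changes the law of an observation only at $(z_k,2)$. The Kullback–Leibler divergence between the two sample laws is at most $8Npt^2=2^{-11}$. Each wrong decision costs at least $\kappa pt$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives regret at least $cmpt\ge ct^{1+q}$. ∎

### 5.3 Proof of Theorem 3

**• Upper bounds.** Treat the bins as $K=V$ actions with rewards $\mu(\cdot,A_j)$, and take $q=0$ and $N\asymp n/V$. Each bin mean differs from its midpoint reward by at most $1/V$. Restricting to midpoints also costs at most $1/V$.

For (ii), take $t=\epsilon_n(\vartheta)$. Lemma 2 gives
$$\log|\Pi_t|\le Ct^{-d/\alpha-\vartheta}\log n\le CNt^2\log n.$$
The first argument of Section 5.2 applies, with $\mathcal B$ replaced by $1/V\le t$. For (iii), take $t=\epsilon_n(0)$. The term $\zeta\|w\|_1$ in (3.4) covers the binning error. The second argument of Section 5.2 applies because $\zeta\le t$ and $t^{-d/\alpha}\le CNt^2$.

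**• The hard instances for (i).** Put $\epsilon=\epsilon_n(\vartheta_-)$ and $t=\epsilon/\log n$. Use the configuration (A.1) with $r_l=\lfloor t^{-2^{-l}}\rfloor$. It has at most $1/t$ labels and at least $ct^{-d/\alpha-\vartheta_-}\ge cn\epsilon^3$ points. Keep
$$m=\lceil n\epsilon^3/\log^{3/2}n\rceil$$
of these points.

List the labels $v$ lexicographically. Coordinate $v_l$ changes at most $r_1\cdots r_l$ times, each time by one modulo $r_l$. Each such change moves $g_v$ by at most $2\pi tr_l$ in supremum norm. The total length of the list is therefore at most
$$2\pi t\sum_{l=1}^dr_1\cdots r_{l-1}r_l^2\le2\pi d.$$

Start at the zero function and visit the functions $g_v-t$ in order. Move linearly at unit speed in supremum norm, and rest for time $2t$ at each one. This takes at most a constant time $T$. Extend the path constantly to time $T$, and rescale time to $a\in[0,1]$. Call the result $G(z,a)$, so that $G\le0$ and $G(z,0)=0$.

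Let $\Lambda_v$ be the tent function of height one on the resting interval of $v$, which has length $2t/T$. Define
$$\mu^s(z,a)=\kappa\chi(z)\Big(G(z,a)+2t\sum_ks_k\psi_k(z)\Lambda_{j_k}(a)\Big).$$
For a small constant $\kappa$, Assumption B.1 holds and $|\mu^s|\le1/2$. Let $P$ be uniform on the $m$ points, and let logged actions be uniform.

At $z_k$, the reward equals $\kappa t(2s_k\Lambda_{j_k}(a)-1)$ on the resting interval of $j_k$. Elsewhere it is nonpositive, and it is zero at $a=0$. The loss of action $a$ is thus at least $\kappa t|\Lambda_{j_k}(a)-s_k|$. Write $\Lambda_{kj}=\Lambda_{j_k}(A_j)$ and $W_k(\pi)=\sum_j\Lambda_{kj}\pi_j(z_k)$. Then
$$R(\pi)\ge\frac{\kappa t}m\sum_k|W_k(\pi)-s_k|.\tag{5.3}$$

If $V<T/t$, the instance $\mu(x,a)=a/2$ already forces regret $1/(4V)\ge ct$. We may therefore assume $V\ge T/t$, which implies $\sum_j\Lambda_{kj}^2\asymp Vt$.

**• The coupling.** Let $n_{kj}$ count the observations with $x_i=z_k$ and $a_i\in I_j$. Their common mean satisfies $n/(mV)\ge\frac12\log^{3/2}n$. By Chernoff's bound, the event $\mathcal E$ that all counts are within a factor two of this mean has probability $1-o(1)$.

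On $\mathcal E$, put $S_k^2=\sum_j\Lambda_{kj}^2/n_{kj}\asymp mV^2t/n$. Define $u_k\in\mathbb R^n$ by $u_{ki}=\Lambda_{kj}/(S_kn_{kj})$ when $x_i=z_k$ and $a_i\in I_j$, and by $u_{ki}=0$ when $x_i\ne z_k$. These vectors are orthonormal. Outside $\mathcal E$, use the first $m$ coordinate vectors.

Draw independent standard Gaussian vectors $\varepsilon\in\mathbb R^n$ and $Z'\in\mathbb R^m$. Set
$$Z_k=\langle\varepsilon,u_k\rangle,\qquad s_k=\mathbf 1\{Z_k>0\},\qquad\varepsilon'=\varepsilon+\sum_k(Z_k'-Z_k)u_k.$$
The design, $Z$ and $\varepsilon'$ are independent, and $\varepsilon'$ is standard Gaussian.

Let $\sigma=1/(8\sqrt{\log n})$. Generate two data sets with the same design, means $\mu^0$ and $\mu^s$, and noises $\sigma\varepsilon$ and $\sigma\varepsilon'$ clipped to $[-1/2,1/2]$. Run the rule on both with the same seed. The first data set follows instance $0$, and the second follows instance $s$ conditionally on $s$. Let $\mathcal E'$ be the part of $\mathcal E$ on which no clipping occurs. Then $\mathbb P(\mathcal E')=1-o(1)$.

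**• Applying monotonicity.** On $\mathcal E'$, the bound $|\mu^s-\mu^0|\le2t$ gives, uniformly in $k$ and $j$,
$$\frac1n\sum_{i:x_i=z_k}(\hat\Gamma'_{ij}-\hat\Gamma_{ij})=\omega_k(Z_k'-Z_k)\Lambda_{kj}+O(t/m),$$
where $\omega_k=\sigma V/(nS_k)\asymp\omega:=\sigma/\sqrt{mnt}$. By (3.2), on this event,
$$0\le Ct+\sum_k\omega_k(Z_k'-Z_k)\big(W_k(\hat\pi')-W_k(\hat\pi)\big).\tag{5.4}$$

Write the last factor as $s_k+\delta_k$, and let $\bar R$ be the worst-case expected regret. By (5.3), $\mathbb E\sum_k\delta_k^2\le Cm\bar R/t$. Also,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_k\omega_k(Z_k'-Z_k)s_k\Big]=-\frac1{\sqrt{2\pi}}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_k\omega_k\Big]\le-cm\omega.$$
Replacing $\mathcal E$ by $\mathcal E'$ changes the left side by $o(m\omega)$. Integrating (5.4) over $\mathcal E'$ and applying the Cauchy–Schwarz inequality gives
$$0\le Ct-(c-o(1))m\omega+Cm\omega\sqrt{\bar R/t}.$$
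Finally, $m\omega\ge\frac18t\log^{1/4}n$, so $t=o(m\omega)$. Hence $\bar R\ge ct$. ∎

## 6 Conclusion and Discussion

With known propensities, doubly robust score maximization can be tuned to the minimax rate when $\alpha\le2$. For smoother rewards and polynomially many actions, no policy class or outcome-independent penalty achieves that rate.

**• The covariate law.** Our hard laws are discrete, which the assumptions of Chen et al. allow. Atoms are necessary for a theorem about all monotone rules. Under an atomless law, any rule can be made monotone, without changing its regret, by setting its output to the uniform distribution at the observed covariates. We do not prove a lower bound for particular network classes under bounded densities.

**• Using the first stage differently.** Theorem 1 does not cover policy classes or penalties built from outcomes or from the fitted rewards. An example is regularization toward the regression policy. The theorem shows that some such change is needed, since even an exact $\hat\mu$ does not help when it enters only through unbiased scores.

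**• The remaining gap.** For $d\ge2$, the exact exponent remains open for intermediate $K$ and for continuous actions. Since $\theta_\star>\theta_-$ for large $d$, the one-dimensional answer does not extend to all dimensions.

# Supplementary Materials

## A Proof of Lemma 1

We use $1-\cos(2\pi u)\ge8\operatorname{dist}(u,\mathbb Z)^2$. Unused labels receive $g_a=-1$. Put $h=t^{1/\alpha}$.

**• The periodic construction.** Choose integers $1\le r_l\le t^{-1/2}$ for $l\le d$, all equal to one if $\alpha<2$. Put $H_l=(tr_l^2)^{1/\alpha}\in[h,1]$. For $v\in\prod_l\{0,\dots,r_l-1\}$, define
$$g_v(z)=\sum_{l=1}^dH_l^\alpha\Big[\cos2\pi\Big(\frac{z_l}{H_l}-\frac{v_l}{r_l}\Big)-1\Big].\tag{A.1}$$
These functions have bounded Hölder norms.

Take all points of $[1/4,3/4]^d$ with $z_l=k_lH_l/r_l$ for integers $k_l$. Label each by the residues $k_l\bmod r_l$. At such a point, its own function vanishes, and every other function is at most $-8t$. Two points with the same label differ by at least $H_l\ge h$ in some coordinate.

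Since $H_l/r_l\le h\le1/4$, the number of points is at least
$$\prod_l\frac{r_l}{4H_l}=4^{-d}\Big(\prod_lr_l\Big)^{1-2/\alpha}t^{-d/\alpha}.$$
For $\alpha\ge2$, take $r_l=\lfloor\min\{(K-1)^{1/d},t^{-1/2}\}\rfloor$. This proves the first claim.

**• The lattice construction.** Put $b=\lfloor(K-1)^{1/(d-2)}\rfloor$. As in Behrend's argument, the pigeonhole principle gives $\lceil b^{d-2}/d\rceil$ vectors in $\{1,\dots,b\}^d$ with a common squared norm $\varrho$. We use them as labels. For distinct labels, $\varrho-\langle v,v'\rangle=\|v-v'\|^2/2$ is an integer in $[1,db^2]$.

Put $S=2db^2$ and $T=\lceil b^{(\alpha+4)/(\alpha-2)}\rceil$. Then $T\le2K^{1-\theta_\star}$, so $hT\le1/8$. Define
$$g_v(z)=t(ST)^2\Big[\cos\Big(\frac{2\pi}T\Big(\frac{\langle v,z\rangle}h-\frac\varrho S\Big)\Big)-1\Big].$$
Its Hölder norm is at most $Ct(ST)^2(b/(hT))^\alpha\le Cb^{\alpha+4}T^{2-\alpha}\le C$.

Give label $v$ to the points $h(u+v/S)\in[1/4,3/4]^d$ with $u\in\mathbb Z^d$ and $\langle u,v\rangle\equiv0\pmod T$. These points are $h$-separated, and $g_v$ vanishes on them. At a point $h(u+v'/S)$ with $v'\ne v$, the argument of the cosine is $2\pi$ times
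$$\frac{S\langle v,u\rangle+\langle v,v'\rangle-\varrho}{ST}.$$
The numerator is an integer not divisible by $S$, so $g_v\le-8t$ there.

Each cubic block of $T^d$ lattice vectors contains at least $T^{d-1}$ solutions of the congruence. The configuration therefore has at least $cKh^{-d}/T\ge cK^{\theta_\star}t^{-d/\alpha}$ points. ∎

## B Proof of Lemma 2

It suffices to treat one patch. Let $f_a$ be the rewards on $[0,1]^d$, and let $F=\max_af_a$. We construct a list of triples $(Q,a,T)$, each consisting of a cube, an action and a function, such that
$$T\le f_a+Ct\ \text{ on }Q,\qquad\max_{(Q,a,T):\,x\in Q}T(x)\ge F(x)-Ct.\tag{B.1}$$
Choosing the action attached to the largest $T(x)$ then loses at most $2Ct$.

Our list will be specified by $C\mathcal D_\theta(t)$ cubes, labels and polynomial coefficients. In the local coordinates of the cubes, the coefficients are at most $C/t$ in absolute value, and rounding them to multiples of $t$ preserves (B.1). Each item thus takes $C\log(K/t)$ bits. We let $\Pi_t$ contain the policies defined by all such descriptions, with a fixed convention for ties and uncovered points.

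**• A bound independent of $K$.** This step adapts Dudley's approximation of convex bodies. Let $0<\epsilon\le1$. For each $x$, choose an optimal action $a(x)$. Put $u_x=\nabla f_{a(x)}(x)$, or $u_x=0$ if $\alpha=1$. The first-order Taylor remainder at $y$ is at most
$$C_1\|y-x\|^{\bar\alpha}\le C_1\epsilon+\tfrac\lambda2\|y-x\|^2,\qquad\lambda=2C_1\epsilon^{1-2/\bar\alpha},$$
for a constant $C_1\ge1$. Hence the paraboloid
$$T_x(y)=F(x)+\langle u_x,y-x\rangle-\tfrac\lambda2\|y-x\|^2$$
satisfies $T_x\le f_{a(x)}+C_1\epsilon$.

Put $m_x=2x+u_x/\lambda$. The inequality $\langle A,B\rangle\le\|A+B\|^2/4$ gives
$$\begin{aligned}
[F(x)-T_z(x)]+[F(z)-T_x(z)]&=\langle u_x-u_z,x-z\rangle+\lambda\|x-z\|^2\\
&\le\tfrac\lambda4\|m_x-m_z\|^2.
\end{aligned}$$
The second bracket is at least $-C_1\epsilon$. The set $\{m_x\}$ is bounded, so it contains an $\epsilon^{1/\bar\alpha}$-net of size $C\epsilon^{-d/\bar\alpha}$. The corresponding paraboloids satisfy (B.1) with $\epsilon$ in place of $t$.

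Taking $\epsilon=t$ gives the bound $Ct^{-d/\bar\alpha}$. This finishes the proof for $\alpha\le2$. Assume from now on that $\alpha>2$.

**• Functions with many zeros are small.** This observation goes back to Yomdin (1984). Fix an integer $b\ge2$. Suppose $f$ has a zero in each cube of a family $\mathcal S$ of more than $C_*b^{d-1}$ subcubes of side $1/b$. We claim that
$$\|f\|_{\mathcal H^\alpha}\le C_b[f]_\alpha.\tag{B.2}$$
On polynomials of degree at most $\ell$, the map $T\mapsto\max_{Q\in\mathcal S}\min_Q|T|$ is continuous and homogeneous. By Fact 1, it is positive when $T\ne0$. By compactness, it is at least $c_b\|T\|_{\mathcal H^\alpha}$. Apply this to a Taylor polynomial $T$ of $f$, for which $\|f-T\|_{\mathcal H^\alpha}\le C[f]_\alpha$. This gives (B.2).

**• Grouping the actions.** Put $h=t^{1/\alpha}$ and $u=K^{1-\theta_+}$, so that
$$u^{d(\alpha-2)/2}=K/u=K^{\theta_+}.$$
If $uh>1$, then $K^{\theta_+}h^{-d}\ge t^{-d/2}$, and the first step suffices. Otherwise, divide $[0,1]^d$ into closed cubes of side $H\in[uh,2uh]$. Attach all $K$ actions to each cube.

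Divide each cube recursively into $b^d$ children. The *pattern* of an attached action is the set of children in which it is optimal somewhere.

- If the pattern has at most $C_*b^{d-1}$ members, pass the action to those children.
- Otherwise, keep the action at the current cube. Kept actions with the same pattern form a *group*.

Stop at the first depth $L$ with $Hb^{-L}\le h$, and call the remaining cube–action pairs *leaves*. For every $x$, an action optimal at $x$ belongs to a group or a leaf whose cube contains $x$. It is therefore enough to obtain (B.1) separately for each group and each leaf.

Consider a group on a cube of side $\sigma>h$, and fix a member $a_0$. For any member $a$, the difference $f_a-f_{a_0}$ is nonnegative somewhere and nonpositive somewhere in each child of the pattern. It thus has a zero in each of them. After rescaling the cube to unit size, (B.2) gives $\|f_a-f_{a_0}\|_{\mathcal H^\alpha}\le2C_b\sigma^\alpha$.

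Apply the first step to these differences, divided by $2C_b\sigma^\alpha$, with $\epsilon=t/\sigma^\alpha$. This uses $C(\sigma/h)^{\alpha d/2}$ paraboloids. Scale them back, and add to each a shared piecewise Taylor approximation of $f_{a_0}$ with error $Ct$. That approximation has $C(\sigma/h)^d\le C(\sigma/h)^{\alpha d/2}$ coefficients. For a leaf, one Taylor polynomial suffices.

**• Counting.** Each cube has at most $2^{b^d}$ groups. Summing the geometric series over $\sigma=H,H/b,\dots$, the groups cost at most
$$C_b\sum_\sigma\sigma^{-d}(\sigma/h)^{\alpha d/2}\le C_bh^{-d}u^{d(\alpha-2)/2}=C_bK^{\theta_+}h^{-d}.$$
Put $\delta=\theta-\theta_+$, and choose $b$ with $b^\delta\ge C_*$. Since $b^L\le2bu$, the number of leaves is at most
$$KH^{-d}(C_*b^{d-1})^L\le C_bKh^{-d}u^{\delta-1}\le C_bK^\theta h^{-d}.$$
Together with the first step, this gives $C\mathcal D_\theta(t)$ items. ∎

## C Proof of Lemma 3

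Partition $\mathcal M$ into at most $Cu^{-d/\alpha}$ cells, each lying in one patch and having coordinate diameter at most $Cu^{1/\alpha}$. Put $p=(\log n)/(Nu^2)$. Fix a cell $G$ of positive mass, and let $\Phi(x)$ be the vector of coordinate monomials of degree at most $\ell$. Define
$$\mathcal K=\Big\{k:G\to\mathbb R:\ |k|\le\frac1p,\ \int_G|k|\,dP\le1\Big\},\qquad\mathcal Z=\Big\{\int_Gk\Phi\,dP:k\in\mathcal K\Big\}.$$
The span of $\mathcal Z$ contains $\Phi(x)$ for almost every $x\in G$. To see this, take $v$ orthogonal to $\mathcal Z$ and let $k$ be a small multiple of $\operatorname{sign}\langle v,\Phi\rangle$.

Choose a basis $v_l=\int_Gk_l\Phi\,dP$ of this span from $\mathcal Z$, with determinant at least half of the supremum in absolute value. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, its coordinate functionals $\lambda_l$ satisfy $|\lambda_l|\le2$ on $\mathcal Z$.

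Each set $S_l=\{x\in G:|\lambda_l(\Phi(x))|>2\}$ has mass less than $p$. Otherwise, the function $k=\mathbf 1_{S_l}\operatorname{sign}\lambda_l(\Phi)/P(S_l)$ would belong to $\mathcal K$ and give a point of $\mathcal Z$ with $\lambda_l>2$. Let $E_u$ be the union of these sets over all cells, together with the null sets above. Then $P(E_u)\le Cpu^{-d/\alpha}$, as required.

For $x\in G\setminus E_u$ and an action $a$, consider the weights
$$w_i=\frac{\mathbf 1\{x_i\in G,\ a_i=a\}}{ne_a(x_i)}\sum_l\lambda_l(\Phi(x))\,k_l(x_i).$$
Let $g$ be $|k_l|$ or a coordinate of $k_l\Phi$. The sum
$$\sum_i\frac{\mathbf 1\{x_i\in G,a_i=a\}\,g(x_i)}{ne_a(x_i)}$$
has mean $\int_Gg\,dP$. Its summands and its variance are both bounded by $1/(Np)=u^2/\log n$. There are polynomially many choices of $(G,a,g)$. By Bernstein's inequality, all these sums are within $Cu$ of their means with probability at least $1-n^{-2}$.

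On that event, simultaneously for all such $x$ and $a$,
$$\Big\|\sum_iw_i\Phi(x_i)-\Phi(x)\Big\|\le Cu,\qquad\|w\|_1\le C,\qquad\|w\|_2^2\le\|w\|_\infty\|w\|_1\le\frac{Cu^2}{\log n}.$$
On $G$, every $f$ with $\|f\|_{\mathcal H^\alpha}\le1$ is within $Cu$ of a Taylor polynomial with bounded coefficients. Substituting these bounds into (3.4) gives $J_a(x,w)\le C(u+\zeta)$. ∎
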